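# Consensus of Chance-Level k-Means Runs: A Sharp Recovery Threshold for High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cluster ensemble is commonly built by restarting k-means from randomly chosen data points. The usual convergence theorems do not describe this procedure. They postulate that the partitions are noisy copies of the truth, or that the truth is their mean. We analyze the procedure itself, for $n$ points from a fixed number of unit-variance spherical Gaussian clusters of comparable sizes, whose means are at distances of order $\Delta$. We assume that the dimension satisfies $d\gg n\log n$ and that $d\log n/n\lesssim\Delta^4\ll\min\{d,d^{3/2}/n\}$. In this range, every run of Lloyd's algorithm seeded at a fixed number of data points is asymptotically no better than chance. Nevertheless, the quadratic mutual information consensus of $N$ runs equals the true partition above a sharp threshold, which we compute. With two centers per run and $N\gg n$, the required separation is within 2% of the information limit for algorithms that see the data themselves. The required ensemble size is of optimal order. In the same range, plurality voting after re-labeling and the mean partition for the matching distance put almost all objects in one cluster.

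## 1 Introduction

A consensus function combines many partitions of a data set into one, without access to the features of the objects. Experiments have long shown that the result can be much better than the partitions being combined, even when these come from an inexpensive algorithm such as randomly initialized k-means [5, 14, 15].

Topchy, Law, Jain and Fred [16] gave two arguments for this effect. The first treats each partition as the truth corrupted by independent label noise, and uses plurality voting. The second assumes that the truth is the mean of the distribution of the partitions, and uses large deviations. They explained why such assumptions were needed: they could not characterize the partitions that k-means produces from random initial centers. The motivating question therefore remained. Does the consensus of actual k-means runs find the true clusters when the runs themselves do not?

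Later work obtained optimal rates in the label noise model [19] and a jury theorem for partitions close to the truth [6]. Consistency results for co-association methods [18] concern convergence to the solution for the expected co-association kernel. The closest recovery guarantee that we know is that of Lipor et al. [10], for ensembles of K-subspaces. There the candidate subspaces are independent of the data, and the algorithm is stopped after its first assignment. On the negative side, Lloyd's algorithm is known to stall at its initial partition in very high dimension [9, 13].

Three difficulties arise for real ensembles. The distribution of a run must be derived from the data. All runs use the same data, so their errors are dependent. Finally, each object is both an item to be clustered and an initial center for other runs.

We resolve these difficulties for spherical Gaussian mixtures in dimension $d\gg n\log n$, in the range of separations (1) below. The results are expressed through a signal strength $\rho$, which equals $n\Delta^4/(2kd)$ for $k$ equal clusters at mutual distance $\Delta$.

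- For every choice of data points as initial centers, Lloyd's algorithm stops at its first partition, and this partition is at chance level (Theorem 2.1).
- For $N\gtrsim d\log n/\Delta^4$ runs, the quadratic mutual information consensus of [15] has a sharp threshold for exact recovery (Theorem 3.1). With two centers per run, and any fixed number of true clusters, the threshold is
$$\rho\approx 8\,(1.080+1.937\,n/N)\log n .$$
- With $k$ centers per run, re-labeled voting and the mean partition for the matching distance, both considered in [16], fail however large $N$ is (Theorem 4.1).
- For randomly oriented means, no algorithm succeeds below $\rho=8\log n$. No consensus function succeeds with fewer than a small multiple of $d\log n/\Delta^4$ runs (Theorem 4.2).

The limit $8\log n$ is known in minimax form for clusters of equal size [2, 12]. The new point is that an existing consensus function nearly attains it from the labels of failed runs alone.

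We use the following notation. The data are $x_1,\dots,x_n\in\mathbb R^d$. The true partition $C$ has labels $z_i\in\{1,\dots,k\}$ and cluster sizes $n_c$. The ensemble is $(C_1,\dots,C_N)$, and each $C_t$ has $K$ clusters, called cells. The integers $k,K\ge2$ are fixed and need not be equal. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Limits are as $n\to\infty$, and w.h.p. means with probability tending to one. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. Error terms are uniform over objects and runs.

## 2 Partitions generated by k-means

Section 2.1 defines the data and the ensemble. Section 2.2 derives the distribution of the first assignment of a run, and section 2.3 shows that this assignment is also the last.

### 2.1 Data and ensemble model

Let $x_i=\mu_{z_i}+g_i$, with independent $g_i\sim\mathcal N(0,I_d)$. We assume $n_c\asymp n$ for all $c$, and $|\mu_c-\mu_{c'}|\asymp\Delta$ for all $c\ne c'$. Since k-means commutes with translations, we take $\sum_i\mu_{z_i}=0$, so that $|\mu_c|\lesssim\Delta$. Put $\lambda=\Delta^2/\sqrt d$. Throughout the paper,

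$$\frac d{n\log n}\to\infty,\qquad n\lambda^2\gtrsim\log n,\qquad \lambda^2=o\big(\min\{1,\sqrt d/n\}\big).\tag{1}$$

For example, if $d=n^2$, then $\Delta^4$ may range from order $n\log n$ to $o(n^2)$. Note that (1) implies $\Delta^2/\log n\to\infty$.

For a pair $c\ne c'$, define

$$\nu_a=\frac{\langle\mu_c-\mu_{c'},\mu_{z_a}\rangle}{\sqrt d},\qquad \rho_{cc'}=\sum_{a=1}^n\nu_a^2,\qquad \rho=\min_{c\ne c'}\rho_{cc'}.\tag{2}$$

Then $\sum_a\nu_a=0$ and $|\nu_a|\lesssim\lambda$. The values of $\nu_a$ on clusters $c$ and $c'$ differ by order $\lambda$, so $\rho_{cc'}\asymp n\lambda^2$.

A run is specified by a tuple $A=(a_1,\dots,a_K)$ of distinct objects, its *seeds*, which serve as initial centers. Lloyd's algorithm assigns every object to its nearest center, moves every center to the mean of its cell, and repeats until nothing changes. The ensemble uses tuples $A_1,\dots,A_N$ drawn uniformly, independently of each other and of the data.

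Write $x_i=m_i+h_i$, where $m_i$ is the projection on the span of the means. W.h.p.,

$$\max_i|m_i-\mu_{z_i}|\lesssim\sqrt{\log n}=o(\Delta),\qquad \Big|\sum_im_i\Big|\lesssim\sqrt{n\log n}.\tag{3}$$

Until section 4.2 we fix values of the $m_i$ satisfying (3). The $h_i$ remain independent standard Gaussian vectors in a space of dimension at least $d-k$. By standard bounds [17], the matrix $\Gamma=(\langle h_a,h_b\rangle/d)_{a,b\le n}$ satisfies w.h.p.

$$\|\Gamma-I\|\lesssim\sqrt{n/d},\qquad \max_{a,b}|(\Gamma-I)_{ab}|\lesssim\sqrt{\log n/d}.\tag{4}$$

These bounds pass to all principal submatrices. Whenever we condition on some of the $h_a$, we may therefore assume (4) for them. The probability that (4) fails is counted once, outside any union bound.

### 2.2 Distribution of the first assignment

For $v\in\mathbb R^K$, let $\operatorname{top}(v)$ be the standard basis vector that marks the largest coordinate of $v$. Put

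$$u_a=\frac{d-|x_a|^2}{2\sqrt d},\qquad \xi_{ia}=\frac{\langle h_i,h_a\rangle}{\sqrt d}.$$

The $u_a$ are independent, and their laws converge to $\mathcal N(0,1/2)$ uniformly in $a$. Expanding $|x_i-x_a|^2$ shows that the seed nearest to $x_i$ is marked by

$$y_{iA}=\operatorname{top}\Big(\big(u_a+\xi_{ia}+\langle m_i,m_a\rangle/\sqrt d\big)_{a\in A}\Big).\tag{5}$$

Let $\pi_\Sigma(v)=\mathbb E\operatorname{top}(v+\xi)$ for $\xi\sim\mathcal N(0,\Sigma)$, and let $\pi=\pi_I$. Given the seeds, the vectors $y_{iA}$ with $i\notin A$ are independent. Their means are $q_A(m_i)$, where

$$q_A(m)=\pi_{\Gamma_A}\Big(\big(u_a+\langle m,m_a\rangle/\sqrt d\big)_{a\in A}\Big).$$

The function $\pi_\Sigma$ is the convolution of a bounded function with a Gaussian density. For $\Sigma$ near $I$, its first two derivatives are thus uniformly bounded. As $\Sigma\to I$, the function and its gradient converge uniformly to those of $\pi$. For $|m|,|m'|\lesssim\Delta$, equations (3) and (4) now give

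$$|q_A(m)-q_A(m')|\lesssim\lambda|m-m'|/\Delta,\qquad q_A(m)=\pi(u_A)+o(1),\tag{6}$$

$$q_A(\mu_c)-q_A(\mu_{c'})=w_A+o(\lambda),\qquad w_A:=\sum_{b=1}^K\nu_{a_b}\,\partial_b\pi(u_A).\tag{7}$$

The norms of the seeds thus determine the cell sizes. The true label of an object changes its assignment probabilities only by $O(\lambda)$.

### 2.3 Termination of the runs

In high dimension an object pulls the center of its own cell toward itself strongly enough to stay in that cell. This mechanism was identified in [9, 13], for nearly all partitions and in much higher dimension. We need the following version for partitions seeded at data points.

**Theorem 2.1.** *Assume (1). W.h.p., the following holds for all tuples $A$ simultaneously. Lloyd's algorithm returns the partition (5), and each cell $B$ contains a fraction $|B|/n+O(\lambda)$ of every true cluster. In particular, the largest mutual information between $C$ and any run tends to zero.*

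*Proof.* Fix $A$ and condition on its seeds. We use tail bounds with failure probability $n^{-K-2}$, which permits a union bound over tuples, cells and objects. Let $B$ be the cell of $a_b$ in (5).

By (6) and Hoeffding's inequality, the fraction of each true cluster in $B$ is $q_A(0)_b+O(\lambda+\sqrt{\log n/n})$. The error is $O(\lambda)$ by (1). In the same way,

$$\Big|\sum_{j\in B}m_j\Big|\lesssim\Big|\sum_{j=1}^nm_j\Big|+n\lambda\Delta+\Delta\sqrt{n\log n}\lesssim n\lambda\Delta=o(d/\Delta).\tag{8}$$

Let $R_{iB}=\sum_{j\in B\setminus\{i\}}\langle h_i,h_j\rangle$. We claim that $R_{iB}\ge-o(d)$ if $i\in B$, and $R_{iB}\le o(d)$ if $i\notin B$.

If $i$ is not a seed, then $B\setminus\{i\}$ does not depend on $h_i$. Given the other objects, $R_{iB}$ is centered Gaussian with variance at most $2nd$, by (4). Hence $|R_{iB}|\lesssim\sqrt{nd\log n}=o(d)$.

If $i=a_l$ is a seed, another seed contributes $o(d)$ by (4). The non-seeds contribute $\sqrt d\sum_{j\notin A}\xi_{ji}1\{j\in B\}$. These summands are independent and sub-Gaussian. By Gaussian integration by parts, each has a mean of the form

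$$\sum_{l'=1}^K\Gamma_{a_la_{l'}}\,\partial_{l'}\pi_{\Gamma_A}(v)_b .$$

By monotonicity, the term $l'=l$ is nonnegative if $l=b$ and nonpositive otherwise. The other terms are $O(\sqrt{\log n/d})$. So $R_{iB}$ has the claimed sign up to $O(n\sqrt{\log n}+\sqrt{nd\log n})=o(d)$.

Finally, (4) gives $|\sum_{j\in B}h_j|^2=(1+o(1))d|B|$. Together with (8), the mean $\bar x_B$ of the cell satisfies

$$|B|\big(|x_i-\bar x_B|^2-|x_i|^2\big)=d-2d\,1\{i\in B\}-2R_{iB}+o(d).$$

This is negative for the cell containing $i$ and positive for every other cell. No object is reassigned. ∎

The theorem covers any rule for choosing data points as seeds, including k-means++. It also covers keeping the best of any number of restarts. From now on we define $C_t$ by (5), which agrees w.h.p. with the actual ensemble.

## 3 Consensus based on quadratic mutual information

In this section we show that the runs together determine the true partition. Section 3.1 states the result, and section 3.2 controls the dependence between runs. Section 3.3 treats one object under ideal voting weights, and section 3.4 treats the consensus partition.

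### 3.1 Definitions

Let $y_i=(y_{iA_1},\dots,y_{iA_N})\in\{0,1\}^{KN}$, and let $Y$ be the matrix with rows $y_i$. The *quadratic mutual information (QMI) consensus* [15] is

$$\hat C\in\arg\max_P\sum_{t=1}^N\sum_{S\in P}\sum_{B\in C_t}\frac{|S\cap B|^2}{|S|}=\arg\min_P\sum_{S\in P}\sum_{i\in S}|y_i-\bar y_S|^2.\tag{9}$$

Here $P$ ranges over partitions into $k$ nonempty clusters, and $\bar y_S$ is the mean of the rows in $S$. The criterion depends only on the co-association matrix $YY^T/N$, so it needs no re-labeling.

Let $\xi\sim\mathcal N(0,I_K)$ and $u\sim\mathcal N(0,I_K/2)$ be independent. Define

$$Z=\langle\partial_1\pi(u),\operatorname{top}(u+\xi)-\pi(u)\rangle,\qquad \bar Z=\mathbb E[Z\mid\xi_1,u_1],\qquad s=\mathbb E|\partial_1\pi(u)|^2,$$

$$\alpha_K=\frac{\mathbb E\bar Z^2}{s^2},\qquad \gamma_K=\frac{\mathbb EZ^2}{Ks^2}.$$

Integration by parts gives $\mathbb E[\xi_1\bar Z]=s>0$. Hence $\alpha_K\ge1$ and $\gamma_K\ge1/K$.

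**Theorem 3.1.** *Assume (1) and $N\lambda^2\gtrsim\log n$. Fix $\varepsilon\in(0,1)$, and put*

$$\rho^*=8\Big(\alpha_K+\gamma_K\frac nN\Big)\log n .$$

*(i) If $\rho\ge(1+\varepsilon)\rho^*$, then w.h.p. $C$ is the unique solution of (9). It can be computed from the ensemble in time polynomial in $n$ and $N$.*

*(ii) If $\rho\le(1-\varepsilon)\rho^*$, then w.h.p. $C$ is not a solution of (9).*

The term $\gamma_Kn/N$ is the sampling error of the ensemble, which further runs remove. The term $\alpha_K$ comes from runs that share a seed, and it remains as $N$ grows.

For $K=2$ the constants have closed forms. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau=(u_1-u_2)/\sqrt2$. Then $s=\mathbb E\phi(\tau)^2=1/(2\sqrt2\,\pi)$, and

$$Z=\sqrt2\,\phi(\tau)\big(1\{\xi_1+u_1>\xi_2+u_2\}-\Phi(\tau)\big),$$

$$\bar Z=\frac{2e^{-u_1^2/5}}{\sqrt{5\pi}}\left[\Phi\Big(\frac{\xi_1+4u_1/5}{\sqrt{7/5}}\Big)-\Phi\Big(\frac{4u_1/5}{\sqrt{12/5}}\Big)\right].$$

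In the second moments, absorbing the exponential factors changes the variance of $\tau$ to $1/4$ and that of $u_1$ to $5/14$. Two centered jointly Gaussian variables with correlation $r$ are both positive with probability $1/4+\arcsin(r)/(2\pi)$. This yields

$$\alpha_2=\frac{16}5\sqrt{\frac57}\Big(\arcsin\frac{43}{92}-\arcsin\frac2{23}\Big)\approx1.080,\qquad \gamma_2=\sqrt2\arccos\frac15\approx1.937.$$

### 3.2 Dependence between the runs

Put $L=1+N/n$ and $\kappa=\sqrt{\log n/(NL)}$. The assumptions give $\lambda^2N\gtrsim L\log n$.

The *degree* of an object is the number of runs that use it as a seed. Let $p_t$ be the largest degree of a seed of run $t$, and let $p=\max_tp_t$. Degrees are binomial with parameters $N$ and $K/n$, and

$$\mathbb E[p_t\mid A_t]\lesssim L.\tag{10}$$

Moreover, w.h.p.,

$$p=o(L\log n),\qquad p\kappa\to0,\qquad p^2\kappa/L\to0.\tag{11}$$

The first bound follows from the binomial tail $(eKL/r)^r$ at level $r$ and a union bound. For the other two, suppose first that $N\le n^{1/3}$. Then w.h.p. $p=1$, and $\kappa\lesssim\lambda\to0$. If $N>n^{1/3}$, use the first bound and $L\kappa\lesssim n^{-1/6}\sqrt{\log n}$.

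We replace independence of the runs by the Gaussian Brascamp–Lieb inequality [1, Theorem 3(i)]. It states that if $g$ is standard Gaussian, and orthogonal projections $P_t$ and numbers $r_t>0$ satisfy $\sum_tP_t/r_t\preceq I$, then for nonnegative functions $F_t$,

$$\mathbb E\prod_tF_t(P_tg)\le\prod_t\big(\mathbb EF_t(P_tg)^{r_t}\big)^{1/r_t}.$$

**Lemma 3.2.** *Fix the tuples and a set $W$ of runs. Let $(\zeta_a)$, indexed by the seeds of $W$, be centered jointly Gaussian vectors whose joint covariance has eigenvalues in $[1/2,3/2]$. If $f_t$ is a bounded function of $(\zeta_a)_{a\in A_t}$, then*

$$\log\mathbb E\exp\sum_{t\in W}f_t\le\sum_{t\in W}\frac1{3p_t}\log\mathbb Ee^{3p_tf_t}.$$

*Proof.* Write each coordinate of each $\zeta_a$ as $\langle v,g\rangle$, and let $H_a$ be the sum of $vv^T$ over the coordinates of $\zeta_a$. Let $P_t$ project on the span of the vectors belonging to $A_t$. The eigenvalue bounds give $\sum_aH_a\preceq\frac32I$ and $P_t\preceq2\sum_{a\in A_t}H_a$. Since $\sum_{t:a\in A_t}1/p_t\le1$ for every $a$, we obtain $\sum_tP_t/(3p_t)\preceq I$. ∎

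Define the noise blocks by $e_{it}=y_{iA_t}-q_{A_t}(m_i)$ if $i\notin A_t$, and $e_{it}=0$ otherwise. Let $E$ have rows $e_i=(e_{it})_t$. Condition on everything except $h_i$, and apply Lemma 3.2 to $\zeta_a=\xi_{ia}$. With Hoeffding's lemma, we get for vectors $b_t$ not depending on $h_i$,

$$\log\mathbb E\exp\sum_t\langle e_{it},b_t\rangle\lesssim\sum_{t:\,i\notin A_t}p_t|b_t|^2.\tag{12}$$

In particular, if the right side is $o(\lambda^2NL)$, then with conditional probability at least $1-n^{-2}$,

$$\sum_t\langle e_{it},b_t\rangle=o\big(\lambda\sqrt{NL\log n}\big)=o(\lambda^2N).\tag{13}$$

**Lemma 3.3.** *Let $Q_c=(q_{A_t}(\mu_c))_t$, and let $Q$ have rows $Q_{z_i}$. W.h.p.,*

$$\max_i|y_i-Q_{z_i}-e_i|=o(\lambda\sqrt N),\qquad \|Y-Q\|=o(\lambda\sqrt{nN}).$$

*Proof.* By (3) and (6), block $t$ of $y_i-Q_{z_i}-e_i$ is $o(\lambda)$ when $i\notin A_t$. The remaining blocks are bounded, and there are at most $p=o(\lambda^2N)$ of them. This proves the first statement. It remains to bound $\|E\|$, which we do by decoupling twice (compare [17]).

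Fix the tuples. Let $J$ contain each object independently with probability $1/2$. Obtain $E^J$ by keeping the blocks with $i\notin J$ and $A_t\subseteq J$, and setting the others to zero. Then $E=2^{K+1}\mathbb E_JE^J$.

Condition on $J$ and on $(h_a)_{a\in J}$ satisfying (4), and write $H=E^J$. The rows of $H$ are independent and centered, with squared norms at most $2N$. By Lemma 3.2, they are sub-Gaussian with variance proxy $O(p)$.

The diagonal of $HH^T$ has norm at most $2N$. Its off-diagonal part is $4\,\mathbb E_SH_SH_{S^c}^T$, where $S$ is a uniformly random set of rows and $H_S$ keeps only those rows. Given $H_{S^c}$ and unit vectors $v,v'\in\mathbb R^n$, the variable $v^TH_SH_{S^c}^Tv'$ is sub-Gaussian with variance proxy $O(p\|H_{S^c}\|^2)$. Taking a maximum over $1/4$-nets of size $9^n$ gives

$$\mathbb E\|H\|^2\lesssim N+\sqrt{np}\;\mathbb E\|H\|.$$

Hence $\mathbb E\|H\|\lesssim\sqrt{N+np}$. By convexity, the same bound holds for the expectation of $\|E\|$ restricted to the event (4). Since $N+np=o(\lambda^2nN)$, Markov's inequality finishes the proof. ∎

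### 3.3 Analysis of a single object

Fix $c\ne c'$, and put $w_t=w_{A_t}$ and $w=(w_t)_t$. By (7), $w$ is the leading term of $Q_c-Q_{c'}$. Deciding between the two clusters is then a vote with weights $w_t$, whose noise is $\langle e_i,w\rangle$. Define

$$\sigma^2=\frac{\rho_{cc'}}n\Big(KN\,\mathbb EZ^2+\frac{K^2N^2}n\,\mathbb E\bar Z^2\Big)\asymp\lambda^2NL.$$

**Lemma 3.4.** *W.h.p., $|w|^2=(1+o(1))KsN\rho_{cc'}/n\asymp\lambda^2N$, and therefore*

$$\frac{|w|^4}{\sigma^2}=(1+o(1))\frac{\rho_{cc'}}{\alpha_K+\gamma_Kn/N}.\tag{14}$$

*The following also holds w.h.p., uniformly in $i$ and $W$. Let $W$ be a set of runs that do not use $i$ as a seed, with $\sum_{t\notin W}p_t=o(NL)$. Given the tuples and the seeds of $W$, for each fixed $x>0$,*

$$\mathbb P\Big(\sum_{t\in W}\langle e_{it},w_t\rangle\le-x\sigma\sqrt{\log n}\Big)=n^{-x^2/2+o(1)}.\tag{15}$$

*Proof.* Take independent standard normal variables $\xi'_1,\dots,\xi'_n$, and put

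$$f_A=\langle w_A,\operatorname{top}(u_A+\xi'_A)-\pi(u_A)\rangle,\qquad \Psi(A,A')=\operatorname{Cov}(f_A,f_{A'}\mid u).$$

We first prove (15) for $\sum_{t\in W}f_{A_t}$, and then compare the two sums.

*Step 1: expectations.* The quantities $|w_A|^2$ and $\Psi(A,A')$ are quadratic forms in the $\nu_a$. Their coefficients are bounded continuous functions of the $u_a$. Replacing the laws of the $u_a$ by $\mathcal N(0,1/2)$ therefore changes their expectations, given the tuples, by $o(\lambda^2)$.

For uniformly chosen distinct objects $a,a'$, we have $\mathbb E\nu_a^2=\rho_{cc'}/n$. Also $\mathbb E\nu_a\nu_{a'}=O(\lambda^2/n)$, because $\sum_a\nu_a=0$. Only the squares contribute, so

$$\mathbb E|w_t|^2\sim Ks\,\rho_{cc'}/n,\qquad \mathbb E\Psi(A_t,A_t)\sim K\,\mathbb EZ^2\,\rho_{cc'}/n.$$

Disjoint tuples have $\Psi=0$. Two different runs share exactly one seed with probability $(1+o(1))K^2/n$, and more than one with probability $O(n^{-2})$. If they share only $a$, their variables are independent given $(\xi'_a,u_a)$. The expected coefficient of $\nu_a^2$ then tends to $\mathbb E\bar Z^2$. It follows that $\mathbb E\sum_{t,t'}\Psi(A_t,A_{t'})\sim\sigma^2$.

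*Step 2: concentration.* Consider two terms of this double sum that together involve $r\le4$ distinct runs. Each term is $O(\lambda^2)$ and vanishes unless its tuples intersect. Given the tuples, terms with no seed in common are independent. The intersection graph of $r$ random tuples is connected with probability $O(n^{1-r})$. The covariance of the two terms is therefore $O(\lambda^4n^{1-r})$. So the double sum has variance

$$O\Big(\lambda^4\sum_{r=1}^4N^rn^{1-r}\Big)=O(\lambda^4NL^3)=o(\sigma^4).$$

The same count gives $\operatorname{Var}|w|^2=O(\lambda^4NL)=o(\lambda^4N^2)$. This proves (14). It also shows that w.h.p. the variance of $\sum_tf_{A_t}$, given $u$ and the tuples, is $(1+o(1))\sigma^2$.

The runs outside $W$ contribute a sum of variance $O(\lambda^2\sum_{t\notin W}p_t)=o(\sigma^2)$. Thus $\sum_{t\in W}f_{A_t}$ also has conditional variance $(1+o(1))\sigma^2$.

*Step 3: tails.* We use the following cumulant bound [4, Chapter 9]. Suppose that $N$ variables bounded by $b$ have a dependency graph of maximum degree less than $D$. Then the $j$-th cumulant of their sum is at most $2^{j-1}j^{j-2}ND^{j-1}b^j$ in absolute value.

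Here we join runs that share a seed, so $D=Kp$ and $b\lesssim\lambda$. Let $\theta=r\sqrt{\log n}/\sigma$ for a fixed real $r$, so that $\lambda|\theta|\lesssim\kappa$. By (11), the cumulant series converges at $\theta$. Its terms with $j\ge3$ sum to

$$O(Np^2\kappa^3)=O\big((p^2\kappa/L)\log n\big)=o(\log n).$$

The logarithmic moment generating function at $\theta$ is thus $(r^2/2+o(1))\log n$. The Gärtner–Ellis theorem [3], at speed $\log n$, gives (15) for $\sum_{t\in W}f_{A_t}$.

*Step 4: comparison.* By (4), there is $\eta\to0$ such that, on the seeds of $W$, we can represent

$$\xi_{ia}=\sqrt{1-\eta}\,\xi'_a+\sqrt\eta\,\xi''_a .$$

Here $\xi''$ is a centered Gaussian vector independent of $\xi'$, with covariance eigenvalues in $[1/2,3/2]$.

The differences $D_t=\langle e_{it},w_t\rangle-f_{A_t}$ are centered and $O(\lambda)$. The two arguments of $\operatorname{top}$ differ by $o(1)$ in probability, and differences of coordinates of $u_{A_t}+\xi'_{A_t}$ have bounded densities. So the two labels disagree with probability $o(1)$, and $\operatorname{Var}D_t=o(\lambda^2)$.

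Apply Lemma 3.2 with $\zeta_a=(\xi'_a,\xi''_a)$. Since $p\lambda|\theta|\to0$, we may use $e^v\le1+v+v^2$. By (10) and Markov's inequality, w.h.p.,

$$\log\mathbb E\exp\Big(\theta\sum_{t\in W}D_t\Big)\le3\theta^2\sum_{t\in W}p_t\operatorname{Var}D_t=o(\log n).$$

This holds for every fixed $r$. Hence $|\sum_tD_t|$ exceeds any fixed positive multiple of $\sigma\sqrt{\log n}$ with probability smaller than every power of $1/n$. This proves (15). ∎

### 3.4 Analysis of the consensus partition

Let $\bar y_c$ be the mean of the rows of $Y$ in true cluster $c$, and let $\bar Y$ have rows $\bar y_{z_i}$. For $c'\ne z_i$, define the margin

$$M_{ic'}=|y_i-\bar y_{c'}|^2-|y_i-\bar y_{z_i}|^2.$$

The next lemma is deterministic. Its argument is of the kind used in [8, 11].

**Lemma 3.5.** *Suppose that the $\bar y_c$ have pairwise distances of order $\delta$, that $\|Y-\bar Y\|=o(\delta\sqrt n)$, and that all margins are $\gtrsim\delta^2$. Then for large $n$, $C$ is the unique solution of (9), and it can be found in polynomial time.*

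*Proof.* Put $\eta=\|Y-\bar Y\|/(\delta\sqrt n)\to0$. Consider centers $v_c$ with $|v_c-\bar y_c|\le r\delta$, where $r=o(1)$. Then

$$|y_i-v_c|^2-|y_i-\bar y_c|^2=-2\langle y_i-\bar y_{z_i},v_c-\bar y_c\rangle+O(r\delta^2).$$

If a wrong center is nearest to $y_i$, one of these inner products has absolute value $\gtrsim\delta^2$. Summing their squares over $i$ shows that the fraction of such objects is $O(\eta^2r^2)$.

Conversely, consider a labeling with a fraction $f=o(1)$ of errors. The residuals $y_i-\bar y_{z_i}$ sum to zero on each true cluster. So the centroids of this labeling lie within $O(\delta f+\delta\eta\sqrt f)=O(\delta\sqrt f)$ of the $\bar y_c$.

One step of Lloyd's algorithm on the rows of $Y$ therefore multiplies $f$ by $O(\eta^2)$. From centers within $o(\delta)$ of the $\bar y_c$, it reaches $C$ in $O(\log n)$ steps. Moreover, $C$ is the only fixed point with such centers.

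Now let $\Theta$ have rank at most $k$ and satisfy $\|Y-\Theta\|_F\le\|Y-\bar Y\|_F$ in Frobenius norm. Expanding,

$$\|\Theta-\bar Y\|_F^2\le2\langle Y-\bar Y,\Theta-\bar Y\rangle\le2\sqrt{2k}\,\|Y-\bar Y\|\,\|\Theta-\bar Y\|_F,$$

so $\|\Theta-\bar Y\|_F=o(\delta\sqrt n)$.

Apply this to the matrix of centroids of a solution of (9). Each $\bar y_c$ is then within $o(\delta)$ of one of the $k$ centroids, and different $c$ use different centroids. A solution of (9) assigns each row to a nearest centroid. Hence it equals $C$.

For the algorithm, let $\Theta$ be the best rank-$k$ approximation of $Y$. Apply a constant-factor k-means approximation [7] to its rows. The resulting matrix of centers is within $O(\|\Theta-\bar Y\|_F)$ of $\bar Y$. These centers are again within $o(\delta)$ of the $\bar y_c$, and Lloyd steps on $Y$ complete the recovery. ∎

*Proof of Theorem 3.1.* Let $z_i=c\ne c'$ and $\hat w=\bar y_c-\bar y_{c'}$. Then $M_{ic'}=|\hat w|^2+2\langle y_i-\bar y_c,\hat w\rangle$. By Lemma 3.3, $|\bar y_c-Q_c|=o(\lambda\sqrt N)$ for every $c$. Together with (7), this shows that $\hat w-w$ and $y_i-\bar y_c-e_i$ have norm $o(\lambda\sqrt N)$. Therefore

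$$M_{ic'}=|w|^2+2\langle e_i,w\rangle+2\langle e_i,\hat w-w\rangle+o(\lambda^2N).$$

To bound the third term, put $b=\hat w-w-y_i/n_c$. Its blocks with $i\notin A_t$ do not depend on $h_i$. The removed part contributes $\langle e_i,y_i\rangle/n_c=O(N/n)=o(\lambda^2N)$.

Up to $o(\lambda)$, the block $b_t$ is the difference between the averages of $e_{jt}$ over clusters $c$ and $c'$. By conditional independence, these averages have second moment $O(1/n)=o(\lambda^2)$. By (10) and Markov's inequality, w.h.p. $\sum_tp_t|b_t|^2=o(\lambda^2NL)$ for all $i$ at once. Now (13) gives, w.h.p. for all $i$ and $c'$,

$$M_{ic'}=|w|^2+2\langle e_i,w\rangle+o(\lambda^2N).\tag{16}$$

(i) By (14), $|w|^2\ge2\sigma\sqrt{(2+2\varepsilon-o(1))\log n}$ for every pair of clusters. Let $W$ consist of the runs that do not use $i$ as a seed. Then $\sum_{t\notin W}p_t\le p^2=o(NL)$, by (11). Apply (15) with $x^2=2+\varepsilon$, and take a union bound over $i$ and $c'$. By (16), w.h.p. all margins are $\gtrsim\lambda^2N$.

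Subtracting cluster means is an orthogonal projection that annihilates $Q$, so $\|Y-\bar Y\|\le\|Y-Q\|$. Lemma 3.5 therefore applies with $\delta=\lambda\sqrt N$.

(ii) Take a pair with $\rho_{cc'}=\rho$. Then $|w|^2\le2\sigma\sqrt{(2-2\varepsilon+o(1))\log n}$. Fix a set $T$ of $\lfloor n/\log n\rfloor$ objects of cluster $c$, and let $W$ consist of the runs with no seed in $T$. By (10), w.h.p. $\sum_{t\notin W}p_t=o(NL)$.

By (13), the runs outside $W$ contribute $o(\lambda^2N)$ to $\langle e_i,w\rangle$ for all $i\in T$. Given the tuples and the objects outside $T$, the contributions of $W$ are independent over $i\in T$. Apply (15) with $x^2=2-\varepsilon$. Since $|T|\,n^{-1+\varepsilon/2+o(1)}\to\infty$, w.h.p. the event in (15) occurs for some $i\in T$.

By (16), this object has $M_{ic'}<0$. Moving it to cluster $c'$ strictly improves (9). ∎

## 4 Limits of consensus

Section 4.1 shows that the choice of consensus function matters. Section 4.2 compares Theorem 3.1 with what any method can achieve.

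### 4.1 Voting and the mean partition

Let $K=k$. The *voting consensus* of [16] re-labels each $C_t$ to agree as much as possible with the reference $C_1$. It then gives each object its most frequent label. The *mean partition for the matching distance* minimizes the total number of objects on which it disagrees with the $C_t$ after optimal re-labeling.

**Theorem 4.1.** *Assume (1), $K=k$ and $N\lambda^2\gtrsim\log n$. W.h.p., the voting consensus and every mean partition for the matching distance have a cluster with $n-o(n)$ objects.*

*Proof.* Let $\pi_t=\pi(u_{A_t})$, with sorted entries $\pi_{t(1)}\ge\dots\ge\pi_{t(k)}$. By the variance count in Lemma 3.4, the empirical distribution of the $\pi_t$ converges in probability to the law of $\pi(u)$. The entries of $\pi(u)$ are ordered as those of $u$, so they are almost surely distinct. In particular, the average of $\pi_{t(1)}-\pi_{t(2)}$ tends to a constant $g>0$.

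Let $Y^0$ have all rows equal to $(\pi_t)_t$. By (6) and Lemma 3.3, $\|Y-Y^0\|=o(\sqrt{nN})$. Hence, for all sets $S$ of objects simultaneously,

$$\sum_t\Big|\sum_{i\in S}y_{iA_t}-|S|\pi_t\Big|^2=o(n^2N).$$

So for any partition $P$ with cluster proportions $\omega$, the contingency table of $P$ and $C_t$ is $n\omega\pi_t^T+o(n)$ for all but $o(N)$ runs. By the rearrangement inequality, the best matching of a product table pairs the clusters in order of size.

The average fraction of objects on which $P$ agrees with the runs is thus at most

$$\frac1N\sum_t\pi_{t(1)}-\big(1-\max_l\omega_l\big)g+o(1).$$

A partition with $k-1$ singletons attains $\frac1N\sum_t\pi_{t(1)}+o(1)$. Every mean partition therefore has $\max_l\omega_l=1-o(1)$.

For voting, take $P=C_1$. Its proportions are $\pi_1+o(1)$, and their gaps are bounded away from zero in probability. All but $o(N)$ runs are therefore re-labeled in order of size. Let $v_l\in\{0,1\}^{KN}$ select the cell of rank $l$ in each run. The share of votes that object $i$ receives for rank $l$ is $(Yv_l)_i/N+o(1)$.

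Since $|(Y-Y^0)v_l|/N=o(\sqrt n)$, this share equals $\frac1N\sum_t\pi_{t(l)}+o(1)$ for all but $o(n)$ objects. Rank one wins for all of them. ∎

The matching follows the cell sizes, which differ by order $n$. It misses the true labels, whose effect is $O(\lambda n)$. The QMI criterion avoids this problem because adding a common vector to all rows of $Y$ leaves the sum of squares in (9) unchanged.

### 4.2 Lower bounds

In this section the labeling $z$ is uniformly random among those with the given cluster sizes, so the order of the objects carries no information.

In part (i) below the means are also oriented at random. We write them in coordinates in $\mathbb R^k$ and replace $\mu_c$ by $G\mu_c$, where $G$ is an unobserved $d\times k$ matrix with independent $\mathcal N(0,1/d)$ entries. W.h.p. $G^TG=I+o(1)$. The distances and $\rho$ thus change by factors $1+o(1)$, and Theorem 3.1 applies to this model. Part (i) is a version, for the present model, of the bounds in [2, 12].

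**Theorem 4.2.** *Assume (1).*

*(i) If the means are oriented at random and $\rho\le(8-\varepsilon)\log n$ for a fixed $\varepsilon>0$, then every function of the data equals $C$ with probability tending to zero.*

*(ii) There is a constant $c_0>0$ such that, if $N\lambda^2\le c_0\log n$, then every function of the ensemble equals $C$ with probability tending to zero.*

*Proof.* Maximum likelihood maximizes the probability of finding $z$. An estimator of the partition gives an estimator of $z$ at the cost of a factor $k!$ in probability. It therefore suffices to show that w.h.p. exchanging the labels of two objects increases the likelihood.

We use the following fact in both parts. Let $T$ contain $\lfloor n/\log n\rfloor$ objects from each of two clusters $c,c'$, and let $v$ be independent of the data in $T$. By the asymptotics of Gaussian maxima, w.h.p.,

$$\max_{i,j\in T:\ z_i=c,\ z_j=c'}\langle x_j-x_i,v\rangle=(1+o(1))|v|\sqrt{8\log n}-\langle\delta,v\rangle,\tag{17}$$

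where $\delta$ is the mean of cluster $c$ minus the mean of cluster $c'$.

(i) Let $X$ have rows $x_i$, and let $U$ be the $n\times k$ matrix with rows $\mu_{z_i}$. After integrating over $G$, the columns of $X$ are independent with law $\mathcal N(0,I+UU^T/d)$. The matrix $U^TU$ does not depend on $z$. Up to a constant, the log-likelihood is

$$\tfrac12\operatorname{tr}(HU^TXX^TU),\qquad H=(dI+U^TU)^{-1}.$$

Here $n\lambda^2\asymp\log n$, so $\|U^TU\|\lesssim n\Delta^2=o(d)$. Choose a pair with $\rho_{cc'}=\rho$, and put $\tilde\nu_a=\sqrt d\,\mu_{z_a}^TH(\mu_c-\mu_{c'})=\nu_a+o(\lambda)$. Exchanging $i$ in cluster $c$ with $j$ in cluster $c'$ changes the log-likelihood by

$$\frac1{\sqrt d}\sum_{a\ne i,j}\tilde\nu_a\langle x_j-x_i,x_a\rangle+\frac{(\tilde\nu_i+\tilde\nu_j)(|x_j|^2-|x_i|^2)}{2\sqrt d}.$$

We evaluate this given $z$ and $G$, for $i,j\in T$. By (3) and (4), the last term and each individual summand are $O(\lambda\sqrt{\log n})$. Splitting $x=m+h$ and using a Gaussian tail bound in $h_i$, we have w.h.p. for all $i\in T$,

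$$\Big|\frac1{\sqrt d}\sum_{a\in T\setminus\{i\}}\tilde\nu_a\langle x_i,x_a\rangle\Big|\lesssim|T|\lambda^2+\lambda\sqrt{|T|\log n}=o(\log n).$$

The change is thus $\langle x_j-x_i,v\rangle+o(\log n)$, where $v=d^{-1/2}\sum_{a\notin T}\tilde\nu_ax_a$.

By (3), $\langle\delta,v\rangle\sim\rho$. By (4), the $h$-part of $v$ has squared norm $(1+o(1))\rho$. Its $m$-part has squared norm $O(n^2\lambda^2\Delta^2/d)=o(\rho)$. By (17), the best exchange gains $\sqrt{8\rho\log n}-\rho+o(\log n)$, which is positive.

(ii) By (1), $N\lesssim c_0n$. For small $c_0$, at most half of each cluster are seeds. Reveal the means, the tuples, and the data and labels of all seeds. Reveal also the projection of every other object on the span of the seeds. This determines the partitions (5), and hence w.h.p. the ensemble.

Let $v$ be the projection of $\delta=\mu_c-\mu_{c'}$ on this span. It is nonzero almost surely. By (4), the Gram matrix of the seeds is at least $(d/2)I$. Therefore

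$$|v|^2\le\frac2d\sum_{\text{seeds }a}\langle\delta,m_a\rangle^2\lesssim N\lambda^2.$$

For small $c_0$ this gives $\langle\delta,v\rangle=|v|^2\le\log n$. Exchanging the labels of non-seeds $i$ and $j$ from clusters $c$ and $c'$ changes the log-likelihood of the revealed data by $\langle x_j-x_i,v\rangle$. By (17), with $T$ chosen among the non-seeds, some exchange has positive gain. ∎

Multiplying all distances between the means by a factor multiplies $\rho$ by its fourth power, and $\alpha_2^{1/4}<1.02$. So for $K=2$ and $N/n\to\infty$, the QMI consensus needs less than 2% more separation than the limit in part (i). Moreover, whenever $\rho\ge(1+\varepsilon)8\alpha_K\log n$, Theorem 3.1 shows that $N=O(\log n/\lambda^2)$ runs suffice. By part (ii), this order cannot be improved.

## 5 Conclusion

For spherical Gaussian mixtures in the range (1), we derived the distribution of randomly seeded k-means runs and determined when their QMI consensus equals the true partition. Every run is at chance level, yet the consensus of enough two-center runs is exact within 2% of the smallest possible separation. The hypothesis of [16], that the truth is the mean of the ensemble, holds above the threshold for the QMI criterion and fails for the matching distance.

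The analysis relies on the fact that Lloyd's algorithm stops after one assignment in this range. It does not cover lower dimensions, where the runs keep moving, or clusters with different covariances. It also leaves open whether another consensus function can close the remaining 2%.

## References

[1] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015. arXiv:1306.2410.

[2] X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67, 2021.

[3] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[4] V. Féray, P.-L. Méliot, and A. Nikeghbali. *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer, 2016.

[5] A. Fred and A. K. Jain. Combining multiple clusterings using evidence accumulation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27, 2005.

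[6] B. J. Jain. Condorcet's jury theorem for consensus clustering and its implications for diversity. arXiv:1604.07711, 2016.

[7] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, and A. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28, 2004.

[8] A. Kumar and R. Kannan. Clustering with spectral norm and the k-means algorithm. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2010.

[9] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

[10] J. Lipor, D. Hong, Y. S. Tan, and L. Balzano. Subspace clustering using ensembles of K-subspaces. arXiv:1709.04744.

[11] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

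[12] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50, 2022.

[13] D. Silva-Sánchez and R. R. Lederman. An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952, 2025.

[14] A. Strehl and J. Ghosh. Cluster ensembles – a knowledge reuse framework for combining multiple partitions. *Journal of Machine Learning Research*, 3, 2002.

[15] A. Topchy, A. K. Jain, and W. Punch. Combining multiple weak clusterings. In *Proc. IEEE International Conference on Data Mining*, 2003.

[16] A. Topchy, M. Law, A. K. Jain, and A. Fred. Analysis of consensus partition in cluster ensemble. In *Proc. IEEE International Conference on Data Mining*, 2004.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[18] X. Zhang, H. Qiu, W. Liang, H. Liu, J. Hou, and Y. Jia. Generalization performance of ensemble clustering: From theory to algorithm. In *Proc. International Conference on Machine Learning*, 2025.

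[19] Z. Zhou, G. Dudeja, and A. A. Amini. Statistical guarantees for consensus clustering. In *Proc. International Conference on Learning Representations*, 2023.
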